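\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\Diag{\operatorname{Diag}}
\def\op{{\rm S}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\tG{\widetilde{\mathcal{G}}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}

\begin{document}
\title{An Exact Computational Threshold for Gaussian Independent Vector Analysis with Many Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian independent vector analysis (IVA-G) separates $N$ sources in each of $K$ datasets by using their correlations across the datasets. Its likelihood is unbounded unless the number $V$ of samples is at least $NK$. We show that far fewer samples are enough, and we locate the computational threshold with its exact constant. The setting is the random covariance benchmark of Cosserat \emph{et al.}, with zero mean correlation, variability $\lambda$, and $N$ polynomially smaller than $\sqrt K$. The threshold is $V_\star\sim N\sqrt K/\lambda^2$. With $(1+\eta)V_\star$ samples, a polynomial-time spectral algorithm recovers and aligns every source of every dataset. With $(1-\eta)V_\star$ samples, no polynomial of degree up to a power of $K$ correlates with a basic invariant of the sources. This barrier is not statistical: without a limit on computation, the threshold is of order $\sqrt{NK}$. It disappears when the precision matrices of the sources are known.
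\end{abstract}

\begin{IEEEkeywords}
IVA, Blind Source Separation, Phase Transition, Spectral Methods, Low-Degree Polynomials
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{lind} source separation recovers latent signals from unknown linear mixtures. In \emph{joint blind source separation} (JBSS), several related datasets are processed together, for instance one per subject of a neuroimaging study. \emph{Independent vector analysis} (IVA) \cite{kim} groups corresponding sources into mutually independent \emph{source component vectors} (SCVs). Its Gaussian version, IVA-G \cite{and12}, relies on second-order statistics only. Its identifiability conditions and Cram\'er--Rao bound are known \cite{and14}.

IVA-G is usually solved by maximum likelihood. Cosserat \emph{et al.} \cite{cos} treat both the demixing matrices and the precision matrices of the SCVs as unknowns, and prove that a proximal alternating algorithm converges to a critical point. Their theorem assumes more than $NK$ samples, and it does not say whether the limit separates the sources. Analytic alternatives include multiset canonical correlation analysis (MCCA) \cite{ket,rich} and the method of \cite{gab}. These works leave open how many samples a fast algorithm needs to find the sources when the datasets are numerous.

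Related questions have been answered in other models. Independent component analysis has a gap between its statistical and computational sample sizes, caused by its use of higher-order moments \cite{auddy}. Minimax rates are known for Gaussian sources that share one mixing matrix across environments \cite{bi}. Exact spectral thresholds are known for one planted direction per view and a fixed number of views \cite{du,yang}, and the two-view models of \cite{du} have no computational gap. In IVA-G with many datasets, all the sources are hidden at once, and the $K\times K$ covariance of each is itself unknown.

Our contributions concern the random covariance model of \cite{cos} and are as follows. First, we give a polynomial-time algorithm that separates all datasets as soon as $V$ exceeds an explicit value $V_\star\asymp N\sqrt K$ by any fixed factor. At this point there are fewer samples than datasets. Second, we prove that low-degree polynomials fail as soon as $V$ is below $V_\star$ by any fixed factor. Third, we show that the statistical threshold is lower by a factor of order $\sqrt N$, and that knowing the precision matrices removes the barrier. To our knowledge, neither an exact threshold nor such a gap was known for IVA-G.

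Section \ref{sec:pb} states the problem. Section \ref{sec:alg} presents the algorithm and Section \ref{sec:res} the threshold results. Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{The IVA-G problem}\label{sec:pb}

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Matrix terms $O(\cdot)$ and $o(\cdot)$ are measured in spectral norm. $\cS_N$ is the space of symmetric $N\times N$ matrices and $\cS_N^0$ its traceless subspace. The traceless part of $H$ is $H^0$, and $\tau$ is the trace divided by the dimension.

Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(K^{-a})$ for every $a$. A quantity is $o(1)$ w.o.p.\ if, for every fixed $\eta>0$, it is at most $\eta$ w.o.p. We put $L=\log K$.

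\subsection{JBSS problem and IVA model}
We observe
\[
X^{[k]}=A^{[k]}S^{[k]}\in\R^{N\times V},\qquad 1\le k\le K,
\]
where the $A^{[k]}$ are unknown and non-singular. Let $s_n^{[k]}\in\R^V$ be the $n$-th row of $S^{[k]}$. The vectors $(s_n^{[k]}(v))_{k\le K}$ are independent over $n$ and $v$, with law $\mathcal N(0,\Sigma_n)$. We take
\begin{equation}\label{model}
\Sigma_n=(1-\lambda)I_K+\frac{\lambda}{R}Q_nQ_n^\top ,
\end{equation}
where the $Q_n\in\R^{K\times R}$ and the $A^{[k]}$ have independent standard Gaussian entries. This is the benchmark of \cite[Sec.~V]{cos} with its mean correlations $\rho_n$ set to zero, so that no signal is common to all datasets. The experiments there use $R=K+10$.

\begin{assumption}\label{as}
The numbers $\lambda\in(0,1)$, $\alpha>0$ and $\delta>0$ are fixed. As $K\to\infty$, we have $K/R\to\alpha$ and $K^\delta\le N\le K^{1/2-\delta}$.
\end{assumption}

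Assumption \ref{as} holds throughout. The threshold will be
\begin{equation}\label{vstar}
V_\star=\frac{NR}{\lambda^2\sqrt K}.
\end{equation}

\subsection{IVA-G cost function}
Given demixing matrices $W^{[k]}$, let $\widehat\Sigma_n$ be the sample covariance of the $n$-th estimated SCV. With precision matrices $C_n$, the negative log-likelihood in \cite{cos} is
\[
\frac12\sum_n\big(\tr (C_n\widehat\Sigma_n)-\log\det C_n\big)-\sum_k\log|\det W^{[k]}|.
\]
If $V<NK$, the stacked data have a left null vector, whose blocks give demixing rows that make $\widehat\Sigma_1$ singular. The cost is then unbounded below. Near $V_\star$ we even have $V<K$, and every $\widehat\Sigma_n$ is singular for every demixing.

\subsection{Ambiguities and separation error}
The sources are defined up to scale and one common permutation. Let $g_n^{[k]}$ be the $n$-th row of $W^{[k]}A^{[k]}$. For a permutation $\pi$, the interference in one output and the average error are
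\[
\iota_n^{[k]}(\pi)=1-\frac{g_n^{[k]}(\pi(n))^2}{\|g_n^{[k]}\|^2},\qquad
\ell=\min_\pi\frac1{NK}\sum_{n,k}\iota_n^{[k]}(\pi).
\]
Thus $\ell=0$ means exact separation and alignment.

\section{Proposed spectral algorithm}\label{sec:alg}

\subsection{Mathematical properties of the model}
We exchange the roles of samples and datasets. The $K\times V$ matrix of the $n$-th SCV can be written $\sqrt{1-\lambda}\,Z_n+\sqrt{\lambda/R}\,Q_nF_n$, where $Z_n$ and $F_n\in\R^{R\times V}$ are standard Gaussian. Conditionally on the $F_n$, the rows $s_n^{[k]}$ are therefore independent over both $n$ and $k$, with law $\mathcal N(0,\Gamma_n)$, where
\[
\Gamma_n=I_V+\Delta_n,\qquad \Delta_n=\lambda\big(F_n^\top F_n/R-I_V\big).
\]

Let $U_k=(X^{[k]}X^{[k]\top})^{-1/2}X^{[k]}$ be the whitened data. The MAXVAR form of MCCA \cite{ket} maximizes $\sum_k\|U_kh\|^2$ over unit vectors $h$. Here the datasets share the matrices $\Delta_n$, so we use instead
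\begin{equation}\label{q}
q(H)=\sum_k\|U_kHU_k^\top\|^2,\qquad H\in\cS_V^0 .
\end{equation}

Suppose that $V/V_\star\to\beta\in(0,\infty)$. Put $\varepsilon=K^{-\delta/2}$, so that $V/R$ and $N^2/V$ are $O(\varepsilon^2)$. Let $p=\dim\cS_V^0$, $\mu=N(N+1)/(2p)$, and
\[
y=\lim K\mu=\Big(\frac{\alpha\lambda^2}{\beta}\Big)^2,\qquad \theta=\frac{\beta^2}{\alpha\lambda^2}.
\]
Note that $\theta\sqrt y=\beta$. Let $\Pi$ be the projector onto the span of the $\Delta_n^0$. Define $\cB_k:\cS_N\to\cS_V^0$ by its adjoint, $\cB_k^*H=S^{[k]}HS^{[k]\top}/V$.

\begin{lemma}\label{lem:model}
W.o.p., the $F_n$ are such that the following hold conditionally on them.
\begin{enumerate}
\item[(i)] Each $\Delta_n$ is $O(\varepsilon)$, $\Pi$ has rank $N$, and uniformly over unit $H\in\cS_V^0$,
$N^{-2}\sum_n\langle H,\Delta_n\rangle^2=\theta\|\Pi H\|^2+o(1)$.
\item[(ii)] $\E\,\cB_k\cB_k^*=\mu\cT$, with $\cT=I+\theta\Pi+o(1)$.
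\item[(iii)] W.o.p., $S^{[k]}S^{[k]\top}/V=I+O(\varepsilon)$. Moreover, for each fixed self-adjoint $\cM$, the map $\cB=\cT^{-1/2}\cB_k$ satisfies
\begin{equation}\label{conc}
\|\cB^*\cM\cB-\tau(\cM)I\|_\op\le C\varepsilon\|\cM\|_\op
\end{equation}
w.o.p., with a probability bound independent of $\cM$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:model}.\end{proof}

Thus \eqref{q} resembles a spiked sample covariance, whose spectrum has a transition at $\theta\sqrt y=1$ \cite{bbp}. That theory does not apply directly, because each summand has growing rank and dependent entries. The next two lemmas establish what we need. Let $\cA_k=\sum_{l\le k}\cT^{-1/2}\cB_l\cB_l^*\cT^{-1/2}$.

\begin{lemma}\label{lem:edge}
W.o.p., $\|\cA_K\|_\op\le(1+\sqrt y)^2+o(1)$. If $0<\phi<1/(1+\sqrt y)$ and $z=1/\phi+y/(1-\phi)$, then $z>(1+\sqrt y)^2$ and, w.o.p.,
\[
\Pi(zI-\cA_K)^{-1}\Pi=\phi\Pi+o(1).
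\]
\end{lemma}
\begin{proof}See Appendix \ref{app:edge}.\end{proof}

\begin{lemma}\label{lem:bbp}
Let $\beta>1$, and let $H_1,\dots,H_N$ be orthonormal eigenvectors for the $N$ largest eigenvalues of $q$. W.o.p., all singular values of $\Omega=(\langle H_j,\Delta_n\rangle/N)_{j,n}$ lie in $[c,C]$.
\end{lemma}
\begin{proof}See Appendix \ref{app:alg}.\end{proof}

\subsection{Proposed algorithm}
Lemma \ref{lem:bbp} gives only a constant correlation with the $\Delta_n$. This is nevertheless enough to separate almost exactly any dataset that was left out of \eqref{q}. Algorithm \ref{alg} does so with random combinations and spectral clipping, two devices from tensor decomposition \cite{mss,ss}. The first dataset is always left out and serves to align the others.

\begin{algorithm}[ht]
\caption{Spectral IVA-G}\label{alg}
\begin{algorithmic}[1]
\Require Whitened data $U_1,\dots,U_K$, integer $b$
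\For{$k=2,\dots,K$}
\State Compute the leading eigenvectors $H_1,\dots,H_N$ of \eqref{q}, omitting datasets $1$ and $k$. Start an empty list.
\For{$K^b$ independent draws of $\xi\sim\mathcal N(0,I_N)$}
\State Form $\bar H$ by clipping the eigenvalues of $\sum_j\xi_jH_j$ to $[-1,1]$.
\State Let $u,u'$ be leading unit eigenvectors of $T_1,T_k$, where $T_l=(V/N)U_l\bar HU_l^\top$.
\State Store $(u,u')$ if the two largest eigenvalues of $T_1$ differ by at least $\sqrt L$ and $|u^\top\tilde u|<1/2$ for every stored pair $(\tilde u,\tilde u')$.
\EndFor
\State If $k=2$, call the stored first vectors $u_1^{[1]},\dots,u_N^{[1]}$.
\State For each $n$, set $u_n^{[k]}=u'$ for the stored pair with $|u^\top u_n^{[1]}|>1/2$.
\EndFor
\State \Return $W^{[k]}$ with rows $u_n^{[k]\top}(X^{[k]}X^{[k]\top})^{-1/2}$
\end{algorithmic}
\end{algorithm}

\section{Threshold results}\label{sec:res}

\begin{theorem}[Separation above $V_\star$]\label{th:up}
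Let $V/V_\star\to\beta\in(1,\infty)$. There is a constant $b$ such that Algorithm \ref{alg}, which runs in polynomial time, returns w.o.p.\ demixing matrices with
\[
\min_\pi\max_{n,k}\iota_n^{[k]}(\pi)\le C/\log K .
\]
This holds for arbitrary non-singular mixing matrices.
\end{theorem}
\begin{proof}See Appendix \ref{app:alg}.\end{proof}

Larger sample sizes are covered by discarding samples. For the converse we use the framework of Schramm and Wein \cite{sw}, in which a scalar feature of the hidden signal must be estimated by a polynomial of the data. Polynomials of logarithmic degree are the usual proxy for spectral and message-passing algorithms. Our feature is
\begin{equation}\label{target}
\Phi=\sum_{n=1}^N s_n^{[1]}(1)\,s_n^{[1]}(2)\,s_n^{[1]}(3)\,s_n^{[1]}(4).
\end{equation}
It is invariant under sign changes and permutations of the sources, and it involves no alignment. We have $\E\Phi=0$ and $\E\Phi^2\ge N$.

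\begin{theorem}[Hardness below $V_\star$]\label{th:low}
Let $V\ge4$, $\limsup V/V_\star<1$ and $1\le D\le\min(K^{1/20},N^{1/3})$. Every polynomial $f$ of degree at most $2D$ in the entries of $X^{[1]},\dots,X^{[K]}$ satisfies
\[
\E(f-\Phi)^2\ge\Big(1-\frac{CD^2}{N}\Big)\E\Phi^2 .
\]
The coefficients of $f$ may depend on the matrices $A^{[k]}A^{[k]\top}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

\begin{remark}
Separation determines $\Phi$. Suppose that a method with vanishing average interference in the first dataset is run on samples $5,\dots,V$, with $V/N\to\infty$. Normalize its rows in whitened coordinates and take the nearest orthogonal matrix. Then $W^{[1]}A^{[1]}=O+o(1)$, where $O$ is orthogonal and $\sum_{n,m}O_{nm}^4=N-o(N)$. Evaluate \eqref{target} on the outputs. The conditional mean squared error is at most
\[
C\Big\|\sum_n (g_n^{[1]})^{\otimes4}-\sum_ne_n^{\otimes4}\Big\|^2=o(N),
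\]
where $(e_n)$ is the canonical basis. Below $V_\star$, by contrast, the polynomials of Theorem \ref{th:low} are asymptotically no better than the estimate $0$.
\end{remark}

The last result shows that the data contain enough information well below $V_\star$, and identifies the cause of the difficulty.

\begin{theorem}[Statistical threshold]\label{th:it}\
\begin{enumerate}
\item[(i)] If $V/\sqrt{NK}\to\infty$, an exhaustive search achieves $\E\ell\to0$.
\item[(ii)] If $V/\sqrt{NK}\to0$, every estimator has $\E\ell\to1$.
\item[(iii)] If the precision matrices $\Sigma_n^{-1}$ are given and $V/(N\log K)\to\infty$, a polynomial-time estimator achieves $\E\ell\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:it}.\end{proof}

\section{Conclusion}\label{sec:conc}
In the model \eqref{model}, separation becomes possible at order $\sqrt{NK}$ samples and is achieved in polynomial time just above $NR/(\lambda^2\sqrt K)$. The likelihood becomes bounded only at $NK$. Full knowledge of the precision matrices saves a further factor of nearly $\sqrt K$, which supports the proposal of \cite{cos} to place priors on them.

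These results have limits. Theorem \ref{th:low} is unconditional for polynomials, but for arbitrary polynomial-time algorithms it is evidence of hardness and not a proof. The exponent $b$ given by our proof grows as $\beta$ approaches $1$, and we report no experiments. The exact threshold for $N\gtrsim\sqrt K$, or for non-zero mean correlation, remains open.

\appendices

\section{Proof of Lemma \ref{lem:model}}\label{app:model}
We use without comment the standard singular value bounds for Gaussian matrices, net arguments, Gaussian concentration and the Hanson--Wright inequality \cite{ver}.

(i) W.o.p., $\|\Delta_n\|_\op\le C\sqrt{V/R}=O(\varepsilon)$. The variable $\langle\Delta_n^0,\Delta_m^0\rangle$ is a polynomial of degree four in Gaussian variables. Its mean is $2p\lambda^2/R$ if $n=m$ and $0$ otherwise. Its gradient in $F_n$ is a bounded multiple of $F_n\Delta_m^0/R$, so the Poincar\'e inequality bounds its standard deviation by $CV/R$. By hypercontractivity \cite{jan}, it is w.o.p.\ within $L^3V/R$ of its mean. Since $NL^3/V\to0$, the Gram matrix of the $\Delta_n^0/N$ is $\theta I+o(1)$, which proves (i).

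(ii) For $H\in\cS_V^0$, Wick's formula gives
\begin{align*}
V^2\E\|\cB_k^*H\|^2={}&\sum_{n,m}(1+\mathbf 1_{n=m})\tr(H\Gamma_nH\Gamma_m)\\
&+\sum_n\langle H,\Delta_n\rangle^2 .
\end{align*}
The first sum is $N(N+1)(1+O(\varepsilon))\|H\|^2$. With (i), this proves (ii). It also shows that $\cT$ is $I+O(\varepsilon)$ plus a positive operator of rank $N$. Hence
\begin{equation}\label{tauT}
|\tau(\cM\cT^{-1})-\tau(\cM)|\le C\varepsilon\|\cM\|_\op .
\end{equation}

(iii) Write $s_n^{[k]}=\Gamma_n^{1/2}z_n$ with $z_n$ standard Gaussian. The rows $s_n^{[k]}-z_n$ are independent Gaussian vectors with covariance $O(\varepsilon^2)$. Thus, w.o.p., $S^{[k]}/\sqrt V=U+O(\varepsilon)$, where $U$ is the polar factor of the matrix with rows $z_n$. This gives the first claim.

The matrix $U$ consists of $N$ rows of a Haar element of $SO(V)$. Let $\|\cM\|_\op=1$ and let $Y\in\cS_N$ have unit norm. The function
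\[
U\mapsto\langle (U^\top YU)^0,\cM(U^\top YU)^0\rangle
\]
is $4$-Lipschitz. Since $\cS_V^0$ is irreducible under rotations, its mean is $\tau(\cM)(1-(\tr Y)^2/V)$. It deviates from the mean by more than $t$ with probability at most $2e^{-cVt^2}$ \cite{meckes}. Take $t=CN/\sqrt V=O(\varepsilon)$ and a $1/4$-net of at most $9^{N^2}$ matrices $Y$. This proves \eqref{conc} for $\cB_k$. Applying it to $\cT^{-1/2}\cM\cT^{-1/2}$ and using \eqref{tauT} ends the proof.

\section{Proof of Lemma \ref{lem:edge}}\label{app:edge}
We condition on the $F_n$. At step $k$, write $\cB=\cT^{-1/2}\cB_{k+1}$. It is independent of the past, and $\E\,\cB\cB^*=\mu I$. We use two results of Tropp.
\begin{itemize}
\item For self-adjoint $\cM$ fixed and $\cX$ random, $\E\tr e^{\cM+\cX}\le\tr\exp(\cM+\log\E e^{\cX})$ \cite{tr12}.
\item Consider a self-adjoint $d\times d$ martingale started at $0$, with increments bounded by $a$ and predictable quadratic variation bounded by $v$. Its norm exceeds $t$ with probability at most $2d\exp(-t^2/(2v+2at/3))$ (Freedman's inequality \cite{tr11}).
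\end{itemize}

\paragraph{The spectral edge}
We use a moving barrier \cite{sv}, with extra shifts as in \cite{ct}. Let $\phi=1/(1+\sqrt y)$ and fix a small $\eta>0$. Put $a=1/(1-\phi-\eta)$ and $s=(1+\eta)a\mu$. We construct numbers $z_k>\|\cA_k\|_\op$, starting at $z_0=1/\phi$, and write
\[
\cG_k=(z_kI-\cA_k)^{-1},\qquad \tG_k=(z_{k+1}I-\cA_k)^{-1}.
\]
Set $z_{k+1}=z_k+s+d_k$, where $d_k\ge0$ is the least number for which $\tau(\tG_k^2)\le L$. Then
\begin{equation}\label{shift}
\cG_k-\tG_k\succeq(s+d_k)\tG_k^2,\qquad d_k\tau(\tG_k^2)=d_kL .
\end{equation}
Stop if $\|\cG_k\|_\op>L^5$, or if \eqref{conc} fails for $\tG_k$ or $\tG_k^2$. We claim that until then
\begin{equation}\label{ind}
\tau(\cG_k)+L\sum_{l<k}d_l\le\phi+Ck\mu\varepsilon L^{10}.
\end{equation}
Indeed, \eqref{ind} and \eqref{conc} give $\|\cB^*\tG_k\cB\|_\op\le\phi+\eta<1$. Hence $z_{k+1}>\|\cA_{k+1}\|_\op$, and Woodbury's formula yields
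\[
\cG_{k+1}\preceq\tG_k+a\cX_k,\qquad \cX_k=\tG_k\cB\cB^*\tG_k .
\]
By \eqref{conc}, $\tau(\cX_k)\le\mu\tau(\tG_k^2)+C\mu\varepsilon L^{10}$ and $\|\cX_k\|_\op\le L+1$. The first bound and \eqref{shift} give \eqref{ind} at step $k+1$.

Let $\vartheta=L^{-2}$. Let $\cX'$ equal $\cX_k$ if $\|\cX_k\|_\op\le L+1$, and $0$ otherwise. For large $K$ we have $e^{\vartheta a\cX'}\preceq I+(1+\eta)\vartheta a\cX_k$. Conditionally on the past, therefore, $\log\E e^{\vartheta a\cX'}\preceq\vartheta s\tG_k^2$. The first result of Tropp and \eqref{shift} give
\[
\E\tr e^{\vartheta(\tG_k+a\cX')}\le\tr e^{\vartheta\cG_k}.
\]
So $\tr e^{\vartheta\cG_k}$, set to zero after stopping, is a supermartingale with initial value at most $3p$. The probability of stopping because $\|\cG_k\|_\op>L^5$ is at most $3pe^{-L^3}$.

W.o.p.\ the construction thus reaches step $K$. By \eqref{ind}, $z_K\le1/\phi+Ks+O(1/L)$. As $K\to\infty$ and then $\eta\to0$, this bound tends to $1/\phi+y/(1-\phi)=(1+\sqrt y)^2$.

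\paragraph{The compressed resolvent}
Now let $\phi<1/(1+\sqrt y)$ and $z_k=1/\phi+k\mu/(1-\phi)$, with $\cG_k,\tG_k,\cX_k$ defined as before. For $0\le x\le y$,
\[
\frac1\phi+\frac x{1-\phi}-(1+\sqrt x)^2=\frac{(1-\phi(1+\sqrt x))^2}{\phi(1-\phi)}\ge c .
\]
Apply the edge bound at finitely many values of $k/K$, and use that $\cA_k$ increases with $k$. W.o.p., $z_kI-\cA_k\succeq cI$ for all $k$. We stop if this fails, or if \eqref{conc} fails for $\tG_k$, $\tG_k^2$ or $\tG_k\Pi\tG_k$.

Let $e_k=|\tau(\cG_k)-\phi|$, so $e_0=0$. While $e_k$ is small, Woodbury's formula and \eqref{conc} give
\begin{equation}\label{step}
\cG_{k+1}-\cG_k=\frac{\cX_k-\mu\tG_k^2}{1-\phi}+\mathcal E_k,
\end{equation}
where $\pm\mathcal E_k\preceq C(e_k+\varepsilon)\cX_k+C\mu^2I$. Taking normalized traces gives $e_{k+1}\le e_k+C\mu(e_k+\varepsilon)$. Hence $e_k=O(\varepsilon)$ throughout.

By \eqref{conc}, $\|\Pi\cX_k\Pi\|_\op=\|\cB^*\tG_k\Pi\tG_k\cB\|_\op=O(\varepsilon)$. The conditional mean of $\Pi\cX_k\Pi$ is $\mu\Pi\tG_k^2\Pi$. Truncation at level $C\varepsilon$ changes this mean by less than any power of $K$, because $\E\|\cB\|_\op^4\le K^C$. Freedman's inequality, with increments and variation both $O(\varepsilon)$, gives
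\[
\sum_k\Pi(\cX_k-\mu\tG_k^2)\Pi=o(1)\quad\text{w.o.p.}
\]
In particular $\sum_k\Pi\cX_k\Pi=O(1)$, so $\sum_k\Pi\mathcal E_k\Pi=O(\varepsilon)$. Sum \eqref{step}, and use $\cG_0=\phi I$ and $z_K\to z$.

\section{Proofs of Lemma \ref{lem:bbp} and Theorem \ref{th:up}}\label{app:alg}
Whatever the mixing matrix, $U_k=O_k(S^{[k]}S^{[k]\top})^{-1/2}S^{[k]}$ for an orthogonal $O_k$. By Lemma \ref{lem:model}(iii), w.o.p.,
\begin{equation}\label{white}
U_k=O_k(I+O(\varepsilon))S^{[k]}/\sqrt V .
\end{equation}

\paragraph{Proof of Lemma \ref{lem:bbp}}
Let $\cT_0=I+\theta\Pi$. By \eqref{white} and Lemmas \ref{lem:model} and \ref{lem:edge}, the operator of $q$ is $\cM+o(1)$, where $\cM=\cT_0^{1/2}\cA_K\cT_0^{1/2}$ is bounded.

In Lemma \ref{lem:edge}, $z\phi\to1+\sqrt y$ as $\phi\to1/(1+\sqrt y)$. Since $\theta\sqrt y=\beta>1$, we can fix $\phi$ with $z\phi>1+1/\theta$. Put $\cG=(zI-\cA_K)^{-1}$. The operator $zI-\cM$ is congruent to $\cG^{-1}-\frac{z\theta}{1+\theta}\Pi$. For a unit $H$ in the range of $\Pi$, the quadratic form of the latter at $\cG H$ is
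\[
\phi\Big(1-\frac{z\phi\theta}{1+\theta}\Big)+o(1)<0 .
\]
So $\cM$ has at least $N$ eigenvalues above $z$.

On the kernel of $\Pi$, the forms of $\cM$ and $\cA_K$ coincide. Every unit $H$ in the span of the $H_j$ therefore satisfies
\[
z-o(1)\le q(H)\le(1+\sqrt y)^2+C\|\Pi H\|+o(1).
\]
Thus $\|\Pi H\|\ge c$, and Lemma \ref{lem:model}(i) concludes.

\paragraph{One draw of Algorithm \ref{alg}}
Fix $k$. Lemma \ref{lem:bbp} is unchanged when two datasets are omitted. Condition on the $F_n$ and on the datasets used in $q$. Datasets $1$ and $k$ keep their conditional Gaussian law.

Let $H=\sum_j\xi_jH_j$ and $\zeta=\Omega^\top\xi$. Since $H$ is traceless, $\zeta_n=\langle H,\Gamma_n\rangle/N$. W.o.p., $\|H\|^2\le2N$ and $\|\zeta\|_\infty\le L$. Clipping gives $\|H-\bar H\|_*\le\|H\|^2$, so $\langle\bar H,\Gamma_n\rangle/N=\zeta_n+O(1)$.

For $l\in\{1,k\}$ and a unit $a\in\R^N$, the vector $S^{[l]\top}a$ is Gaussian with covariance $\sum_na_n^2\Gamma_n$. We have $\|\bar H\|_\op\le1$ and $\|\bar H\|^2\le2N$. By the Hanson--Wright inequality, $a^\top S^{[l]}\bar HS^{[l]\top}a$ is within $CN$ of its mean, except with probability $e^{-4N}$. A net of $9^N$ vectors and \eqref{white} give, w.o.p.,
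\[
O_l^\top T_lO_l=\Diag(\zeta)+O(1),\qquad l\in\{1,k\}.
\]
If the gap test is passed, some $\zeta_n$ exceeds all other coordinates by $\sqrt L-O(1)$. The leading eigenvector of $T_l$ is then $\pm O_le_n+O(L^{-1/2})$, with the same $n$ for both values of $l$. By \eqref{white}, the associated demixing rows extract source $n$ with interference $O(1/L)$.

\paragraph{All sources are found}
The covariance $\Omega^\top\Omega$ of $\zeta$ has eigenvalues in $[c,C]$. For a constant $C_1$, the cube $E=\{\|x\|_\infty\le C_1\sqrt L\}$ has probability at least $1/2$. Let $w=(2C_1+2)\sqrt L\,e_n$. Since $E$ is symmetric, shifting the Gaussian density gives
\[
\Pr(\zeta\in E+w)\ge\tfrac12e^{-w^\top(\Omega^\top\Omega)^{-1}w/2}\ge K^{-C_2}.
\]
On this event $\zeta_n$ leads by $2\sqrt L$, and the gap test is passed. With $b\ge C_2+1$, this happens w.o.p.\ for every $n$. The inner product tests keep exactly one pair per source and match the lists correctly. A union bound over $k$ and over the draws ends the proof.

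\section{Proof of Theorem \ref{th:low}}\label{app:low}
Adding samples enlarges the class of polynomials, so we may assume $V/V_\star\to\beta\in(0,1)$. It suffices to show that $|\E f\Phi|\le CD(\E f^2)^{1/2}$. As in \cite{sohn}, we construct a variable of small norm that has the same low-degree correlations as $\Phi$. Here it will be a $U$-statistic over the sources that is unbiased in a formal exponential family.

\paragraph{Reduction to unbiased estimation}
Write $A^{[k]}=(A^{[k]}A^{[k]\top})^{1/2}O^{[k]}$. The factor $O^{[k]}$ is Haar and independent of the first factor, on which we condition. Averaging $f$ over the $O^{[k]}$, as in \cite{kmw}, preserves $\E f\Phi$ and does not increase $\E f^2$. By the first fundamental theorem for the orthogonal group \cite{weyl}, the average is a polynomial $g$ of degree at most $D$ in the matrices $S^{[k]\top}S^{[k]}$. We therefore need $u$ with $\E u^2\le CD^2$ and $\E ug=\E\Phi g$ for all such $g$.

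For symmetric $V\times V$ matrices $h_k$ of indeterminates, let
\[
\E_hY=\frac{\E[Ye_h]}{\E e_h},\qquad e_h=\exp\Big(\frac12\sum_{n,k}s_n^{[k]\top}h_ks_n^{[k]}\Big).
\]
All series are formal, and their coefficients are finite moments. The condition on $u$ says that $\E_hu$ and $\E_h\Phi$ agree up to degree $D$. Since $e_h$ factorizes over $n$, the sources remain independent and identically distributed under $\E_h$.

We build $u$ from the symmetric matrices
\[
\psi_n^{[k]}=\Gamma_n^{-1}s_n^{[k]}s_n^{[k]\top}\Gamma_n^{-1}-\Gamma_n^{-1}.
\]
Given $\Gamma_n$, they are centered and independent over $k$. For symmetric $H_k$,
\begin{equation}\label{cov}
\E\Big(\sum_k\langle H_k,\psi_n^{[k]}\rangle\Big)^2\le2\sigma^2\sum_k\|H_k\|^2,
\end{equation}
where $\sigma^2=\E\|\Gamma_n^{-1}\|_\op^2$. We have $\sigma\to1$, because $\Gamma_n\succeq(1-\lambda)I$ and $\|\Delta_n\|_\op\to0$ in probability.

\paragraph{The tilted means}
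Consider one source and drop its index. We change variables from $(h_k)$ to symmetric matrices $(H_k)$ through
\begin{gather*}
\Xi=\Big(I-\frac\lambda R\sum_kH_k\Big)^{-1},\qquad \bar\Gamma=(1-\lambda)I+\lambda\Xi,\\
h_k=H_k(I+\bar\Gamma H_k)^{-1}.
\end{gather*}
The linear part of this map is the identity. Put $\Lambda=\Gamma-\bar\Gamma$, so that
\[
I-\Gamma h_k=(I-\Lambda H_k)(I+\bar\Gamma H_k)^{-1}.
\]
Integrating out the $s^{[k]}$ gives $\Gamma$ a weight proportional to
\begin{gather*}
\prod_k\det(I-\Lambda H_k)^{-1/2}=e^{\frac12\sum_k\tr\Lambda H_k}\,e^{P},\\
P=\sum_k\sum_{i\ge2}\frac{\tr(\Lambda H_k)^i}{2i}.
\end{gather*}
The first exponential turns the rows of $F$ into independent $\mathcal N(0,\Xi)$ vectors. Let $\E'$ denote the resulting expectation. The purpose of the change of variables is that $\E'\Lambda=0$.

Write $[Y]=\E'[Ye^P]/\E'e^P$. Given $\Gamma$, the tilted covariance of $s^{[k]}$ is
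\[
\Theta^{[k]}=(I-\Gamma h_k)^{-1}\Gamma=(I+\bar\Gamma H_k)(I-\Lambda H_k)^{-1}(\bar\Gamma+\Lambda),
\]
and the tilted mean of $\psi^{[k]}$ is $h_k(I-\Gamma h_k)^{-1}=H_k(I-\Lambda H_k)^{-1}$. With $\Theta=\Theta^{[1]}$, we obtain
\begin{align}
\E_h\psi^{[k]}&=H_k+\mathcal R_k,& \mathcal R_k&=\Big[\sum_{i\ge1}H_k(\Lambda H_k)^i\Big],\label{Rk}\\
\E_h\Phi&=Nm,& m&=[\Theta_{12}\Theta_{34}+\Theta_{13}\Theta_{24}+\Theta_{14}\Theta_{23}].\notag
\end{align}

\paragraph{Diagrams}
A \emph{diagram} is a product of one or two \emph{strings} and $t\ge0$ traces. Each string or trace is a non-empty product of matrices $H_k$. Every factor carries either a marked label or one of $v$ labels summed over $\{1,\dots,K\}$, and every summed label occurs.
\begin{itemize}
\item A one-string diagram is matrix-valued, and its marked label must occur.
\item A two-string diagram is scalar. Its marked label is $1$, and its strings are read at entries whose four indices are $1,2,3,4$ in some order.
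\end{itemize}
Give a diagram with $j$ factors the weight $\nu^jK^{v/2}(2D)^{t/2}$. For a series written as a combination of diagrams, let $M_\nu$ be the sum of the weights times the absolute coefficients, over $j\le D$.

Replacing each factor of a diagram by a one-string diagram gives a diagram, and the summed labels and traces accumulate. Hence, for a series $\mathcal J$ of one-string diagrams,
\begin{equation}\label{subst}
M_\nu(\mathcal J)\le\nu'\ \Longrightarrow\ M_\nu(Y\circ\mathcal J)\le M_{\nu'}(Y).
\end{equation}

\paragraph{The $U$-statistic of a diagram}
Let $d$ be a two-string diagram with $j\le D$ factors. Replace its $i$-th factor $H_k$ by $\psi_{n_i}^{[k]}$, and average over the $(N)_j=N!/(N-j)!$ tuples of distinct $n_1,\dots,n_j$. Call the result $\hat d$. Then $\E_h\hat d=d(\E_h\psi)$. We claim that, with $\nu=\sigma\sqrt{V/(N-D)}$,
\begin{equation}\label{norm}
(\E\hat d^2)^{1/2}\le\frac{3D}V\,\nu^jK^{v/2}(2D)^{t/2}.
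\end{equation}

The second moment of a multilinear form in independent centered vectors is monotone in their covariances. By \eqref{cov}, we may thus replace the $\psi_n^{[k]}$ by independent symmetric matrices with $\E\psi_{ab}\psi_{a'b'}=\sigma^2(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})$. Then $\E\hat d^2$ is $\sigma^{2j}/(N)_j$ times a sum over oriented bijections between the factors of two copies of $d$. Each bijection contributes its number of compatible labels and matrix indices. The labels of the first copy determine those of the second, which leaves at most $K^v$ choices.

The first copy has $j-2$ summed matrix indices, each joining two ends of factors. Call such a joint \emph{intact} if its two ends are mapped to the two ends of one joint, and \emph{broken} otherwise. The index of a broken joint must equal one of $1,2,3,4$ or the index of another broken joint. With $r$ broken joints there are thus at most $V^{j-2-r/2}$ choices of indices.

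Cutting the broken joints leaves at most $r+t+2$ pieces. On each piece, the bijection is determined by the image and orientation of one factor. The sum is therefore at most
\[
K^vV^{j-2}(2j)^{t+2}\sum_r\binom jr\Big(\frac{2j}{\sqrt V}\Big)^r\le2K^vV^{j-2}(2D)^{t+2},
\]
because $D^2/\sqrt V\to0$. This proves \eqref{norm}.

\paragraph{Bounds on the tilted means}
Fix $\eta>0$ with $(1+\eta)^2\beta<1$, and put $\nu'=(1+\eta)\nu\asymp K^{1/4}$. We show that
\begin{equation}\label{mass}
M_{\nu'}(\mathcal R)=o(\nu),\qquad M_{\nu'}(m)\le C\nu^2 .
\end{equation}
Let $Y$ be either expression inside the brackets in \eqref{Rk}. In terms of joint cumulants under $\E'$,
\[
[Y]=\sum_{n\ge0}\frac1{n!}\operatorname{cum}(Y,\underbrace{P,\dots,P}_n).
\]
Expand $Y$ and each $P$ into monomials in the matrices $H_k$ and $\Lambda$. The Leonov--Shiryaev formula \cite{ls} writes the cumulant of $n+1$ monomials as a sum over the partitions of the occurrences of $\Lambda$ that connect all of them. Each partition contributes the product of the cumulants of its blocks.

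Blocks of size one vanish. By Wick's formula, a block of size $i\ge2$ gives $\lambda^iR^{1-i}$ times a sum over the $2^{i-1}(i-1)!$ pairings of its $2i$ indices that link it into one cycle. Each pair contributes an entry of $\Xi$. After expanding $\Xi$, we obtain diagrams with non-negative coefficients. No trace is empty, because each index of a $\Lambda$ is external or adjacent to some $H_k$. Empty strings in $m$ vanish, because $1,2,3,4$ are distinct. The string in $\mathcal R_k$ starts with $H_k$. A term of degree at most $D$ comes from $a\le D+2$ occurrences of $\Lambda$.

Call an occurrence of $\Lambda$ \emph{special} if it lies in $Y$, in a term of $P$ with $i\ge3$, or in a block of size at least three. Every closed index loop meets a special occurrence. Otherwise, it would pass only through quadratic terms of $P$ and blocks of size two, and these would form a component not connected to $Y$. Each occurrence has two indices, so $t$ is at most twice the number of special occurrences. We may therefore replace $(2D)^{t/2}$ by a factor $\omega=2D$ for each special occurrence.

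All weights are now multiplicative. The series $\Xi$ has weight
\[
\chi=(1-\lambda\sqrt K\nu'/R)^{-1}=1+o(1),
\]
and $\bar\Gamma$ has weight at most $\chi$. Put $\kappa=2\lambda\chi/R$ and
\[
\varphi(x)=\frac{x^2}4+\sum_{i\ge3}\frac{(\omega x)^i}{2i}.
\]
Let $x$ count the occurrences of $\Lambda$. The terms of $P$ have generating function $\sqrt K\varphi(\nu'x)$, and the blocks have exponential generating function $R\varphi(\kappa w)$. Dropping the connectivity constraint and using the exponential formula, we get
\begin{multline}\label{major}
M_{\nu'}([Y])\le\sum_{a\le D+2}a!\,\Big(\operatorname{coef}_{w^a}e^{R\varphi(\kappa w)}\Big)\\
\times\Big(\operatorname{coef}_{x^a}\bar Y(\omega x)e^{\sqrt K\varphi(\nu'x)}\Big).
\end{multline}
Here $\bar Y(x)$ is, for $\mathcal R$ and $m$ respectively,
\[
\frac{\nu'^2x}{1-\nu'x}\qquad\text{and}\qquad3\Big(\frac{(1+\chi\nu')(\chi+x)}{1-\nu'x}\Big)^2 .
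\]

For $a\ge1$, bound the two coefficients by evaluating the series at
\[
w_a=\frac{\sqrt{2a}}{\kappa\sqrt R},\qquad x_a=\frac{\sqrt{2a}}{\nu'K^{1/4}}.
\]
In each exponent the quadratic term equals $a/2$. The other terms are $O(D^{9/2}K^{-1/4})=o(1)$. Moreover $w_ax_a=a/\varrho$, where
\[
\varrho^2=\frac{\lambda^2\chi^2\nu'^2\sqrt K}{R}\longrightarrow(1+\eta)^2\beta<1 .
\]
This is the step that uses $V<V_\star$. The $a$-th term of \eqref{major} is at most
\[
Ca!\,(e\varrho/a)^a\,\bar Y(\omega x_a)\le C\sqrt a\,\varrho^a\,\bar Y(\omega x_{D+2}).
\]
Adding the term $\bar Y(0)$, we find $M_{\nu'}([Y])\le C\bar Y(\omega x_{D+2})$. Since $\nu'\omega x_{D+2}=O(D^{3/2}K^{-1/4})=o(1)$, this proves \eqref{mass}.

\paragraph{Conclusion}
The series $\mathcal R$ starts in degree two or higher. The formal inverse $\mathcal J$ of $\mathrm{id}+\mathcal R$ is thus the limit of $\mathcal J_0=\mathrm{id}$, $\mathcal J_{i+1}=\mathrm{id}-\mathcal R\circ\mathcal J_i$. By induction, \eqref{subst} and \eqref{mass} give $M_\nu(\mathcal J_i)\le\nu+o(\nu)\le\nu'$. Hence $M_\nu(m\circ\mathcal J)\le C\nu^2$.

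Truncate $m\circ\mathcal J$ at degree $D$, replace each diagram $d$ by $\hat d$, and multiply by $N$. Call the result $u$. By \eqref{Rk}, $\E_hu$ agrees with $Nm=\E_h\Phi$ up to degree $D$. By \eqref{norm},
\[
(\E u^2)^{1/2}\le N\frac{3D}VC\nu^2\le CD ,
\]
as required.

\section{Proof of Theorem \ref{th:it}}\label{app:it}

\paragraph{Preparation for (i) and (iii)}
W.o.p., $\|\Sigma_n\|_\op\le C$ and all source variances are $1+o(1)$. We absorb the variances into the mixing matrices, which changes $\ell$ by $o(1)$. Then $\Sigma_{n,kl}=(1+o(1))\lambda\zeta_{nkl}/\sqrt R$ for $l\ne k$, where for fixed $k$ the $\zeta_{nkl}$ are independent standard Gaussian variables. We claim that, w.o.p.,
\begin{equation}\label{margin}
\sum_{k,l}(z_k\Sigma_{m,kl}-z_l\Sigma_{n,kl})^2\ge c\|z\|^2
\end{equation}
for all $z\in\R^K$ if $n\ne m$, and for all $z\perp\mathbf 1$ if $n=m$.

For $n\ne m$, grouping $(k,l)$ with $(l,k)$ bounds the sum below by $\sum_kz_k^2\sum_{l\ne k}(|\Sigma_{n,kl}|-|\Sigma_{m,kl}|)^2$. For each $k$, a fixed positive fraction of the $l$ have $|\zeta_{nkl}|\ge2$ and $|\zeta_{mkl}|\le1$, which suffices. For $n=m$, the graph of pairs with $|\Sigma_{n,kl}|\ge\lambda/(20\sqrt R)$ has minimum degree at least $3K/4$. The Laplacian of its complement has norm at most $K/2$, so its own Laplacian is at least $K/2$ on $\mathbf 1^\perp$. This proves \eqref{margin}.

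Condition on the $\Sigma_n$. Split the samples into three groups of size $V'=\lfloor V/3\rfloor$, and whiten each dataset using the first group. W.o.p., the other groups then have covariance $\mathsf R+o(1)$. Here $\mathsf R$ has blocks $\mathsf R_{kl}=\sum_n\Sigma_{n,kl}\,o_n^{[k]}o_n^{[l]\top}$, for orthonormal bases $(o_n^{[k]})_n$ that we must estimate.

\paragraph{Proof of (i)}
We may discard samples so that $V\le K$. For a family $u=(u^{[k]})_k$ of unit vectors, put $f(u)=\sum_{k,l}(u^{[k]\top}\mathsf R_{kl}u^{[l]})^2$. Take orthonormal bases $(u_n^{[k]})_n$. Let $P_n$ be block diagonal with blocks $u_n^{[k]}u_n^{[k]\top}$, and let $p_{nm}=K^{-1}\sum_k\langle u_n^{[k]},o_m^{[k]}\rangle^2$. Then
\begin{align*}
\|\mathsf R\|^2-\sum_nf(u_n)&=\frac12\sum_n\|P_n\mathsf R-\mathsf RP_n\|^2\\
&\ge cK\Big(N-\sum_{n,m}p_{nm}^2\Big)\\
&\ge cK\Big(N-\max_\pi\sum_np_{n\pi(n)}\Big).
\end{align*}
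The first inequality is \eqref{margin}, applied to the entries of $P_n$ in the true bases. The second is Birkhoff's theorem, as $(p_{nm})$ is doubly stochastic. The left side vanishes at the true bases. It thus suffices to estimate $f$ uniformly within $o(K)$, and to maximize the estimated sum.

Let $Y_1,Y_2\in\R^{K\times V'}$ be the outputs of $u$ on the last two groups, each projected onto the Frobenius ball of radius $2\sqrt{KV'}$. Define
\[
\hat f(u)=\frac1{V'^2}\max_{\|M\|_\op\le C_0\sqrt{KV'}}\big(2\langle M,Y_1^\top Y_2\rangle-\|M\|^2\big).
\]
Without the projections and the constraint, this is $\|Y_1^\top Y_2\|^2/V'^2$, whose mean is $f(u)+o(K)$ and whose second moment is $O(K^2)$. For fixed $u$ and large $C_0$, the truncations act with probability at most $Ce^{-cV'}$, and they only decrease the value. Hence $\E\hat f(u)=f(u)+o(K)$.

The inequality $\|Y^\top Y'\|_*\le\|Y\|\|Y'\|$ shows that $\hat f(u)$ is $(CK/V')$-Lipschitz in the underlying standard Gaussian variables. Round each $u^{[k]}$ to an $\eta$-net, which changes $f$ by $O(\eta K)$. Gaussian concentration over the at most $(3/\eta)^{NK}$ rounded families bounds the uniform error, w.o.p., by
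\[
CK\Big(\eta+\frac{\sqrt{NK\log(3/\eta)}}{V'}\Big)+o(K).
\]
Let $\eta\to0$ slowly enough.

\paragraph{Proof of (ii)}
Reveal the $A^{[k]}A^{[k]\top}$. We may then assume that the mixing matrices are Haar. Let $\mathbb P$ be the joint law of the mixing matrices and the data. Let $\mathbb P_0$ be the same law with white sources, under which the data are independent of the mixing. By convexity of the divergence,
\[
\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{NK}2\E\big[\tr\Delta_1-\log\det\Gamma_1\big]\le CNV^2,
\]
since $x-\log(1+x)\le x^2/(1-\lambda)$ for $x\ge-\lambda$.

Let $O$ be the polar factor of a standard Gaussian $N\times N$ matrix $A$. Then $\E[A\mid O]=aO$, where $a=\E\|A\|_*/N\ge\sqrt{N/3}$ by H\"older's inequality and $\E\tr(AA^\top)^2=N^2(2N+1)$. For fixed unit vectors $w_n$, Jensen's inequality gives
\[
\E e^{\frac N{12}\sum_n(w_n^\top Oe_n)^2}\le\E e^{\frac14\sum_n(w_n^\top Ae_n)^2}=2^{N/2}.
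\]
For any estimator, $Y=N^2K(1-\ell)/12$ thus satisfies $\E_{\mathbb P_0}e^Y\le N!\,2^{NK/2}$. The inequality $\E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\E_{\mathbb P_0}e^Y$ yields
\[
\E(1-\ell)\le C\Big(\frac{V^2}{NK}+\frac1N\Big)\to0 .
\]

\paragraph{Proof of (iii)}
Let $\widehat{\mathsf R}$ be the sample covariance of the second group. For each $n$, form the matrix with blocks $\Sigma_{n,kl}\widehat{\mathsf R}_{kl}$. It is an average of $V'$ independent positive matrices, each of norm $O(N)$ w.o.p. In the true bases, its mean is $\bigoplus_m\Sigma_n\circ\Sigma_m+o(1)$, where $\circ$ is the entrywise product. After truncation, Freedman's inequality bounds the deviation from the mean by $C\sqrt{NL/V'}=o(1)$ for all $n$, with probability tending to one.

Every row of every $\Sigma_m$ has squared norm $1+\alpha\lambda^2+o(1)$. So $\mathbf 1$ is an approximate eigenvector of $\Sigma_n\circ\Sigma_n$, with eigenvalue $1+\alpha\lambda^2$. By \eqref{margin}, the quadratic form of the mean is smaller by a constant on its orthogonal complement. The leading eigenvector is therefore $\pm K^{-1/2}(o_n^{[k]})_k+o(1)$, and its blocks give demixing rows with $\ell\to0$.

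\end{document}
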